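# How Much of a Time Series Must Be Read to Locate a Spectral Change Point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series of length $N$ consists of boundedly many linear processes with bounded spectra, each occupying at least a fixed fraction of the sample. Adjacent normalized spectral densities differ by at least $\delta$ in $L^2$. An algorithm chooses adaptively which observations to read and must locate the change points to within $h$. Write $\ell=\log(N/h)$. For Lipschitz spectra, we show that the necessary and sufficient number of reads is of order
$$\delta^{-2}\ell+\delta^{-5/2}\sqrt{\ell}.$$
We find the order for every Hölder smoothness $s\ge 1/2$. For $1/4<s<1/2$ we find it up to a factor $\log^{2/3}(1/\delta)$, and a further regime of order $\ell^{2/3}$ appears. The results are for small, known $\delta$. The accuracy $h$ is at most a small multiple of $N$ and at least a fixed polynomial in the number of reads and the $\ell^1$ norm of the filters. The lower bound uses Gaussian moving averages. The upper bound needs four moments and no invertibility.

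## 1 Introduction

Long recordings in engineering and medicine are seldom stationary from beginning to end. A common remedy is to cut the data $X_1,\dots,X_N$ at change points $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=N$ and to treat each piece as stationary. In the time domain, Davis, Lee and Rodriguez-Yam (2006) fitted an autoregression to each piece. In the frequency domain, Lavielle and Ludeña (2000) used the Whittle likelihood. More recently, Casini and Perron (2021) derived minimax tests for spectral breaks, and Mosaferi, Safikhani and Bai (2025) obtained optimal localization rates. These methods use the whole sample.

Guan and Chen (2019) studied linear processes, not necessarily invertible, with Lipschitz spectra. They proved consistency of an estimator based on the Kullback–Leibler divergence between normalized spectral densities. Because their electroencephalography data were long, they also introduced a searching unit, which gives up accuracy in return for speed. Every observation is still read. This article asks how far the exchange of accuracy for speed can be taken by any method.

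For a change of size $\delta$ in the mean of independent observations, noisy binary search reaches accuracy $h$ with order $\delta^{-2}\ell$ observations, where $\ell=\log(N/h)$ (Burnashev and Zigangirov 1974; Feige, Raghavan, Peleg and Upfal 1994; Karp and Kleinberg 2007). Related savings for multiple changes appear in Lu, Banerjee and Michailidis (2017), Kovács et al. (2020) and Graf and Thuot (2026). For unknown Lipschitz spectra, merely testing for a difference from consecutive observations takes order $\delta^{-5/2}$ of them (Ermakov 1994; Nadin, Krivobokova and Enikeeva 2026).

We show that the cost of locating a spectral change is $\delta^{-2}\ell+\delta^{-5/2}\sqrt\ell$, over the range of accuracies specified in Section 3. This can be polynomially larger than the sum of the two known costs, and polynomially smaller than the cost of repeating a test at every step of the search. For rough spectra it becomes useful to read scattered observations, and the exponent $2/3$ appears. We know of no earlier bounds of this kind for adaptive reading of a dependent series with unknown spectra.

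Our algorithm combines three known ideas: the tree search of Feige et al. (1994), the trade-off between training and test sample sizes of Gerber and Polyanskiy (2024), and sparse rulers as in Eldar, Li, Musco and Musco (2020).

The main work is the lower bound. An algorithm may interleave learning with searching, and it may use the values already read to pick sites where the next value is unusually predictable. Fixed-design bounds do not cover this. We split the information in each read into two parts. One part can be simulated from a single noisy copy of the autocovariances, and the other is controlled by matrix martingale estimates. The simulation uses the Gaussian splitting familiar from selective inference (Rasines and Young 2023). One estimate bounds selection bias by information, as in Russo and Zou (2016). Our prior is flat in both lag and frequency, in the spirit of Spencer (1985).

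Section 2 sets up the problem, and Section 3 states the bounds. Section 4 gives the algorithm, Section 5 works out two cases, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and Methodology

We use the model of Guan and Chen (2019),
$$X_t=\sum_{j=-\infty}^{\infty}a_j(k)\,\xi_{t-j},\qquad \tau_{k-1}<t\le\tau_k,\quad k=1,\dots,K+1,$$
with one i.i.d. sequence $(\xi_t)$ of mean 0 and variance 1. Segment $k$ has spectral density $f_k(\lambda)=(2\pi)^{-1}|\sum_j a_j(k)e^{-ij\lambda}|^2$ and normalized spectral density $st(f_k)=f_k/\int_{-\pi}^{\pi} f_k$. We measure the $k$th change by
$$d_k^2=\pi\int_{-\pi}^{\pi}\{st(f_k)-st(f_{k+1})\}^2\,d\lambda .$$
By Parseval's identity, $d_k$ is the Euclidean distance between the two sequences of autocorrelations at positive lags. If the spectra are bounded above and away from zero, $d_k^2$ has the same order as the Kullback–Leibler divergence between the normalized spectra.

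An *algorithm with budget $n$* reads at most $n$ observations, one at a time. Each site may depend on a random seed and on all values read so far. Computation is unrestricted. The algorithm *succeeds* if it returns $\hat K=K$ and estimates with $|\hat\tau_k-\tau_k|\le h$ for every $k$. The integer $h$ plays the role of the searching unit. A lower bound on the budget is also a lower bound on running time.

## 3 Asymptotic Theory

Fix $s>1/4$, $M\ge3$ and $0<c_{\min}\le1/4$. All constants below depend only on these three numbers. The parameters $N$, $h$, $\delta$ and $S\ge1$ may vary, and the algorithm knows them. We assume the following.

- **A1:** $E\xi_t^4\le M$, and $\sum_j|a_j(k)|\le S$ for all $k$.
- **A2:** $f_k\le M$ and $\int f_k\ge1/M$ for all $k$.
- **A3:** With $s_0=\lceil s\rceil-1$, we have $|f_k^{(s_0)}(\lambda)-f_k^{(s_0)}(\lambda')|\le M|\lambda-\lambda'|^{s-s_0}$ for all $k$ and all real $\lambda,\lambda'$.
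- **A4:** Every segment has length at least $c_{\min}N$.
- **A5:** $d_k\ge\delta$ for $k=1,\dots,K$.

The case $s=1$ of A3 is the Lipschitz condition of Guan and Chen (2019). Put $m=\delta^{-1/s}$, which is the order of the number of lags needed to see a change of size $\delta$. With $\ell=\log(N/h)$, define
$$\Psi=\frac{\ell}{\delta^2}+\frac{\sqrt{m\ell}}{\delta^2}+\Big(\frac{m\ell}{\delta^2}\Big)^{2/3}+\frac{\ell\sqrt m}{\delta}.$$
Let $\Psi_-$ be the same sum with $m$ replaced by $m/\log m$ in the last two terms only.

**Theorem 1.** *There are $c,\delta_*>0$ with the following property. Let $\delta\le\delta_*$, $m\le h\le N/100$ and $S\ge1+\delta\sqrt m$. Any algorithm that succeeds with probability at least $2/3$ on every series satisfying A1–A5 has budget at least $c\Psi_-$.*

*This remains true if it is known that $K=1$, that the innovations are Gaussian, that the first segment is white noise, and that the second is a moving average of order at most $m$ with $1/2\le2\pi f_2\le3/2$.*

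For $s\ge1/2$ we have $\delta\sqrt m\le1$, so $S=2$ suffices. The next theorem shows that the bound is essentially attained.

**Theorem 2.** *There are $C,\delta_*>0$ with the following property. Let $\delta\le\delta_*$ and $S^4\Psi^{40}\le h\le c_{\min}N/25$. Under A1–A5, the algorithm of Section 4 has budget at most $C\Psi$ and succeeds with probability at least $2/3$. For $s\ge1/2$ it uses at most $C\Psi\log\Psi$ arithmetic operations.*

If $s\ge1/2$, then $m\le\delta^{-2}$. The fourth term of $\Psi$ is then at most the first, and the third is at most a weighted geometric mean of the first two. Hence, wherever both theorems apply, the smallest possible budget has the exact order
$$\delta^{-2}\,\ell+\delta^{-2-1/(2s)}\sqrt\ell .$$
For $1/4<s<1/2$ the two bounds differ by a factor $O(\log^{2/3}(1/\delta))$, whatever the value of $N$. We have not tried to reduce the exponent 40.

## 4 Algorithm

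Under A2, the distance between two autocorrelation sequences is at most a constant times the distance between the autocovariance sequences. Under A3, Jackson's theorem bounds the Euclidean norm of the autocovariances beyond lag $j$ by $Cj^{-s}$. We can therefore fix $\delta_0=c_1\delta$ and $m_1=\lceil C_1m\rceil$ so that the vectors of autocovariances at lags $0,\dots,m_1$ of adjacent segments are at distance at least $\delta_0$.

**Probes.** A probe of multiplicity $v$ at position $u$ estimates this vector. Let $d=\lceil\sqrt{m_1/v}\,\rceil$. Read $X_{u+t}$ for $1\le t\le vd$ and for every positive multiple $t$ of $d$ up to $vd+m_1$. Put
$$\hat\gamma_j=\frac1v\sum_{1\le t\le vd,\ d\mid t+j}X_{u+t}X_{u+t+j},\qquad 0\le j\le m_1 .$$
Each sum has exactly $v$ terms, and the probe uses at most $2v+2\sqrt{m_1v}$ reads. With a large constant $B$, *training probes* and *search probes* have multiplicities
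$$v_0=\lceil B\Psi\rceil\qquad\text{and}\qquad v_1=\lceil B(\delta^{-2}+m\delta^{-4}/\Psi)\rceil\le v_0 .$$

**Zones.** Lay out intervals of length $\lfloor c_{\min}h/100\rfloor$ with period $h$ and a uniformly random offset. Those contained in the sample are called zones. Every probe is placed at a fresh, uniformly random position inside its zone. The first zone, the last zone and every $\lfloor c_{\min}N/(2h)\rfloor$th zone are *reference zones*. There are boundedly many of them, and consecutive ones enclose at most one change point.

**Counting.** For each pair of consecutive reference zones, take training probes $\hat\gamma^-,\tilde\gamma^-$ in the left one and $\hat\gamma^+,\tilde\gamma^+$ in the right one. Set $w=\hat\gamma^+-\hat\gamma^-$. Declare a change between them if
$$\langle w,\tilde\gamma^+-\tilde\gamma^-\rangle>\delta_0^2/2+U.$$
Here and below, $U$ is a fresh uniform variable on $[0,\delta_0^2/10]$.

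**Searching.** To label a zone between such a pair, take a search probe $\hat\gamma$ there. The label is "after" if
$$\langle w,\hat\gamma-(\tilde\gamma^++\tilde\gamma^-)/2\rangle>U,$$
and "before" otherwise.

Form a balanced binary tree whose leaves are the gaps between consecutive zones. Extend each leaf by an infinite chain of copies of itself. Starting at the root, make $\lceil B\ell\rceil$ steps of the following kind.

1. Label the two zones bounding the current node and, if it has two children, the zone separating them.
2. If the bounding labels are "before" and "after", in that order, move to the indicated child.
3. Otherwise move to the parent, or stay if the node is the root.

Return the right end of the zone that bounds the final node on the left.

The vector $w$ need not be an accurate estimate of the change. When $\Psi\ll m/\delta^2$ it is mostly noise, but its small correlation with the change is enough.

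## 5 Case Study

### 5.1 Lipschitz spectra

Take $s=1$. For fixed $\delta$ and $S$ and $h=\lceil(\log N)^{41}\rceil$, Theorem 2 counts and locates the changes with $O(\log N)$ reads. Theorem 1 shows that this order is necessary even for $h=\lceil\sqrt N\rceil$.

For small $\delta$ there are two obvious designs. Running a full two-sample test at each step of the search costs order $\delta^{-5/2}\ell$. First estimating both spectra to accuracy $\delta$, and then searching, costs order $\delta^{-3}+\delta^{-2}\ell$. At $\ell=\delta^{-1/2}$ both cost $\delta^{-3}$, whereas a single test and a search with known spectra each cost $\delta^{-5/2}$. The true order is $\delta^{-11/4}$.

### 5.2 Rough spectra

For $1/4<s<1/2$ there are three regimes. The table gives the optimal budget, up to the logarithmic factor above in its last two rows.

| Range of $\ell$ | Budget | For $s=1/3$ |
|---|---|---|
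| $\ell\le (m\delta^4)^{-1}$ | $\delta^{-2}(m\ell)^{1/2}$ | $\delta^{-7/2}\ell^{1/2}$ |
| $(m\delta^4)^{-1}\le\ell\le\sqrt m/\delta$ | $(m\ell/\delta^2)^{2/3}$ | $\delta^{-10/3}\ell^{2/3}$ |
| $\ell\ge\sqrt m/\delta$ | $\ell\sqrt m/\delta$ | $\delta^{-5/2}\ell$ |

In the last two regimes a search probe reads fewer observations than there are lags. Its precision then grows with the number of *pairs* of reads, an effect that has no counterpart for a change in the mean.

## 6 Conclusion

For small changes, and for accuracies in the range of Theorem 2, we have determined the order of the number of observations needed to locate spectral change points when $s\ge1/2$. For $1/4<s<1/2$ a logarithmic factor in $1/\delta$ remains between the bounds. We have not treated $s\le1/4$, adaptation to unknown $\delta$ and $s$, or upper bounds for finer accuracy.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We take $\delta$ small, and $o(1)$ refers to $\delta\to0$, uniformly in the other parameters. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $D$ is the Kullback–Leibler divergence. We use four known facts.

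**F1** (Šidák 1967). Under a centered Gaussian law, the probability of an intersection of symmetric slabs is at least the product of their probabilities.

**F2** (Bobkov and Ledoux 2000). Let $P$ have density proportional to $\exp\{-\|x\|^2/(2\sigma^2)-G(x)\}$, where $G$ is convex and may be infinite. Then $Ee^{t(F-EF)}\le e^{t^2\sigma^2/2}$ for every 1-Lipschitz $F$. Taking $F$ linear shows that the covariance of $P$ is at most $\sigma^2I$. By the variational formula for $D$, it also shows that the mean of any law $Q$ is within $\{2\sigma^2D(Q\|P)\}^{1/2}$ of the mean of $P$.

**F3** (Gross 1975; Talagrand 1996). If $\phi$ is the $N(0,v)$ density, then $D(f\|\phi)\le(v/2)\int f\,\{(\log (f/\phi))'\}^2$. If $x$ has a continuous distribution function $F$, call $\Phi^{-1}(F(x))$ its *normal score*. Among standard normal variables coupled with $x$, the normal score is closest in mean square, and this mean square is at most $2D(\mathcal L(x)\|N(0,1))$.

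**F4** (Tropp 2011, Theorem 2.3). Let $A_i$ be predictable symmetric $q\times q$ matrices, and let $g_i$ be standard normal given the past. Then
$$P\Big(\exists j:\ \Big\|\sum_{i\le j}g_iA_i\Big\|\ge u,\ \sum_{i\le j}\|A_i\|^2\le v\Big)\le2q\,e^{-u^2/(2v)}.$$
By symmetric dilation, the same holds for nonsymmetric $A_i$ with $4q$ in place of $2q$.

### The prior

Let $q=\lfloor c_0m\rfloor$ with $c_0$ small, and let $\sigma=e^6\delta/\sqrt q$. Let $\mathcal E\subset\mathbb R^q$ consist of the coordinate vectors and the vectors $q^{-1/2}(\cos j\lambda)_{j=1}^q$ for $8q$ equally spaced points $\lambda$ of the circle. Define
$$\|w\|_*=\sigma^{-1}\max_{\theta\in\mathcal E}|\langle\theta,w\rangle|,\qquad \mathcal K=\{w:\|w\|_*\le1\}.$$
We set $w_j=0$ for $j\notin\{1,\dots,q\}$.

Let $\gamma$ have the law $N(0,\sigma^2I_q)$ conditioned on $\mathcal K$. Let $h'\le3h$ be the least multiple of $q$ exceeding $2h$. Independently of $\gamma$, let $\tau$ be uniform on the multiples of $h'$ in $[N/4,3N/4]$. Their number $J$ is at least $\lfloor N/(6h)\rfloor$, so $J\ge16$ and $\log J\ge\ell/2$.

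Given $(\gamma,\tau)$, let $(X_t)_{t\in\mathbb Z}$ be centered Gaussian with covariance $I+\Gamma$, where
$$\Gamma_{tt'}=\gamma_{|t-t'|}\,1\{t>\tau,\ t'>\tau\}.$$

**Lemma 1.** *Every $w\in\mathcal K$ satisfies $\sup_\lambda|2\sum_jw_j\cos j\lambda|\le4e^6\delta$. With probability at least $1-e^{-q}$ we have $\|\gamma\|\ge\delta$, and then $X$ satisfies A1–A5 and has the form described in Theorem 1.*

**Proof.** On the grid, $|\sum_j w_j\cos j\lambda|\le\sigma\sqrt q=e^6\delta$. By Bernstein's inequality, the supremum is at most $(1-\pi/8)^{-1}<2$ times the maximum on the grid.

The vectors in $\mathcal E$ have norm at most 1, so F1 gives $\mathcal K$ Gaussian probability at least $0.68^{9q}\ge e^{-4q}$. The ball of radius $\delta$ has Gaussian probability $P(\chi^2_q\le e^{-12}q)\le e^{-11q/2}$. This proves the probability bound.

Let $2\pi f_2(\lambda)=1+2\sum_j\gamma_j\cos j\lambda$, and let $\sum_{j=0}^qa_jz^j$ be its outer Fejér–Riesz factor. Put $X_t=\xi_t$ for $t\le\tau$ and $X_t=\sum_ja_j\xi_{t+j}$ for $t>\tau$. This series has covariance $I+\Gamma$. We have $\sum_j a_j^2=1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
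$$a_0^2=\exp\Big\{\frac1{2\pi}\int\log(2\pi f_2)\Big\}\ge1-2\|\gamma\|^2 .$$
As $\|\gamma\|\le e^6\delta$, it follows that $\sum_j|a_j|\le1+\sqrt{2q}\,e^6\delta\le1+\delta\sqrt m$. By Bernstein's inequality, the Hölder constant of $f_2$ is at most $C\delta q^s\le Cc_0^s\le M$. Finally, $d_1=\|\gamma\|$. ∎

### Notation for the lower bound

Fix an algorithm. By adding unused reads, outside the sample if necessary, we may assume that it reads exactly $n$ distinct sites $t_1,\dots,t_n$. Write $x_i=X_{t_i}$. Let $\mathcal F_i$ be generated by the seed and $x_1,\dots,x_i$. Probabilities include the randomness of $(\gamma,\tau)$.

Let $g_i$ be the normal score of $x_i$ under its conditional law given $\mathcal F_{i-1}$. Then $g_i$ is standard normal given $\mathcal F_{i-1}$, and it can be computed without knowing $\gamma$ or $\tau$.

Split $\mathbb Z$ into blocks $\{bq+1,\dots,(b+1)q\}$, and let $b(t)$ be the index of the block containing $t$. Each block lies on one side of $\tau$. Fix $p\in\{1,2,\dots,\infty\}$. A read is *early* if it is among the first $p$ reads in its block, and *late* otherwise.

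A *pattern* $\alpha$ consists of an offset $\nu\in\{-1,0,1\}$ and a type, early or late. For each of the six patterns and each $w\in\mathbb R^q$, define the $n\times n$ matrix
$$L_\alpha(w)_{ir}=w_{|t_i-t_r|}\,1\{r<i,\ b(t_i)=b(t_r)+\nu,\ \text{read }r\text{ has the given type}\}.$$
We claim that
$$\|L_\alpha(w)\|\le C\delta\log q\qquad(w\in\mathcal K).\tag{1}$$
By Lemma 1, the Toeplitz operator $(w_{|t-t'|})$ has norm at most $C\delta$. After permuting rows and columns, $L_\alpha(w)$ is block diagonal. Each diagonal block is a submatrix of the strictly lower triangular part of a principal submatrix of that operator, of order at most $2q$ and indexed in reading order. Repeated halving shows that taking this triangular part multiplies the norm by at most $\lceil\log_22q\rceil$. This proves (1).

Define the $n\times q$ matrix $Z_\alpha$ by $Z_\alpha w=L_\alpha(w)g$. Its $i$th row is $\mathcal F_{i-1}$-measurable. Now replace that row by zero unless the blocks $b(t_i)$ and $b(t_i)-\nu$ both lie to the right of $\tau$. Let $Z$ be the sum of the three resulting early matrices and $Z'$ the sum of the three late ones. Call their rows $z_i$ and $z_i'$. Then
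$$\langle z_i+z_i',\gamma\rangle=\sum_{r<i}\Gamma_{t_it_r}g_r .$$

**Lemma 2.** *Given $(\gamma,\tau,\mathcal F_{i-1})$, the variable $x_i$ is $N(\mu_i,\omega_i^2)$ with $|\omega_i^2-1|\le C\delta^2$. Moreover,*
$$E\|\mu\|^2\le Cn\delta^2,\qquad E\|\mu-(Z+Z')\gamma\|^2\le Cn\delta^4\log^2q .$$

**Proof.** Condition on $\gamma$, $\tau$ and the seed. Each site is a function of earlier values, so Gaussian conditioning applies as if the sites were fixed. If $T$ is the set of sites read before step $r$, the conditional covariance of the unread coordinates is the restriction of
$$I+\Gamma-\Gamma_{\cdot T}(I+\Gamma_{TT})^{-1}\Gamma_{T\cdot}.$$
The last term has norm at most $C\delta^2$, which gives the bound on $\omega_r^2$.

Write $x_r=\mu_r+\omega_r\varepsilon_r$, where the $\varepsilon_r$ are i.i.d. standard normal. Read $r$ changes the conditional mean at a still unread site $t$ by $c_r(t)\varepsilon_r$, where
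$$c_r(t)=\Gamma_{tt_r}+\rho_r(t),\qquad\|c_r\|\le C\delta,\quad\|\rho_r\|\le C\delta^2 .$$
Set $c_r$ and $\rho_r$ to zero at $t_1,\dots,t_r$. Both are predictable, and $\mu_i=\sum_{r\le n}c_r(t_i)\varepsilon_r$. Enlarging the sum over read sites to all sites gives
$$E\|\mu\|^2\le\sum_tE\Big(\sum_rc_r(t)\varepsilon_r\Big)^2=\sum_rE\|c_r\|^2\le Cn\delta^2 .$$
The same argument for $\rho_r$ gives $E\|\mu-L\varepsilon\|^2\le Cn\delta^4$, where $L_{ir}=\Gamma_{t_it_r}1\{r<i\}$.

Each $\varepsilon_i$ is also standard normal given $\mathcal F_{i-1}$. Hence F3 gives $E\|x-g\|^2\le E\|x-\varepsilon\|^2\le Cn\delta^2$, and so $E\|\varepsilon-g\|^2\le Cn\delta^2$. Finally, $(Z+Z')\gamma=Lg$, and $\|L\|\le C\delta\log q$ by (1). ∎

**Lemma 3.**

*(a) If $q\log^3q\le n\le q/\delta^2$, then $\|Z_\alpha\|^2\le5n$ for all six patterns with probability $1-o(1)$.*

*(b) For every $n$, every finite $p$ and every early pattern,*
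$$E\sup_{w\in\mathcal K}\|Z_\alpha w\|^2\le\kappa:=C\Big(\frac{np\,\delta^2\log q}{q}+q\delta^2\log^2q\Big).$$

**Proof.** (a) Define $H_r:\mathbb R^q\to\ell^2(\mathbb Z)$ as follows. If read $r$ has the given type, put $(H_rw)(t)=w_{|t-t_r|}$ for sites $t\notin\{t_1,\dots,t_r\}$ in block $b(t_r)+\nu$. All other entries are zero. Then $H_r$ is predictable and $\|H_r\|^2\le2$. Row $i$ of $Z_\alpha$ is row $t_i$ of $Y=\sum_rg_rH_r$, so it suffices to bound $\|Y\|$.

We have $H_i^\top H_r=0$ unless $t_i$ and $t_r$ lie in the same block. Put $Y_i=\sum_{r<i,\ b(t_r)=b(t_i)}g_rH_r$. Then
$$Y^\top Y=\sum_ig_i^2H_i^\top H_i+\sum_ig_i\,(H_i^\top Y_i+Y_i^\top H_i).$$
The first sum has norm at most $4n$ with probability $1-o(1)$.

Number the blocks in order of first visit, which is a predictable numbering. In each block, the partial sums $Y_i$ form a $q\times q$ matrix martingale with at most $q$ nonzero increments. There are at most $n\le q^C$ visited blocks, so F4 and a union bound give $\max_i\|Y_i\|\le C\sqrt{q\log q}$ with probability $1-o(1)$. Applying F4 again, the second sum has norm at most $C\sqrt{nq}\log q=o(n)$ with probability $1-o(1)$.

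(b) Take a $1/2$-net of $\mathcal K$ in the norm $\|\cdot\|_*$ with at most $5^q$ points. Let $w^*$ maximize $\|Z_\alpha w\|$ over the net. Then $\sup_{\mathcal K}\|Z_\alpha w\|\le2\|Z_\alpha w^*\|$.

Let $g_i^*$ be the normal score of $g_i$ given $(\mathcal F_{i-1},w^*)$. By F3 and the chain rule for mutual information,
$$E\|g-g^*\|^2\le2\sum_iI(w^*;g_i\mid\mathcal F_{i-1})\le2q\log5 .$$
By (1), $E\|L_\alpha(w^*)(g-g^*)\|^2\le Cq\delta^2\log^2q$.

It remains to bound $L_\alpha(w^*)g^*$. Consider the $j$th visited block and one of the $q$ sites $t$ in the block at offset $\nu$ from it. In the filtration enlarged by $w^*$, the partial sums of $w^*_{|t-t_r|}g_r^*$ over early reads $r$ in the $j$th block form a martingale. Its increments are conditionally Gaussian, with total variance at most $p\sigma^2$.

Let $R_j$ be the largest square of these partial sums, over all times and all such $t$. Then $P(R_j>u)\le2qe^{-u/(2p\sigma^2)}$. With $u_0=4p\sigma^2\log q$, we get $E(R_j-u_0)_+\le4p\sigma^2/q$. Each nonzero coordinate of $L_\alpha(w^*)g^*$ is one of these partial sums, and each block accounts for at most $q$ coordinates. Therefore
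$$E\|L_\alpha(w^*)g^*\|^2\le nu_0+q\sum_{j\le n}E(R_j-u_0)_+\le Cnp\sigma^2\log q.\qquad∎$$

**Lemma 4.** *Let $n\ge q\log^3q$, and suppose that the algorithm succeeds with probability at least $2/3$ whenever $\|\gamma\|\ge\delta$. Put $\epsilon=n\delta^4\log^3q$ and $\beta=\min(1,n\delta^2q^{-1}\log q)$. Then*
$$\ell\le C\{n\delta^2\min(1,n\delta^2/q)+\epsilon\},\tag{2}$$
*and, for every positive integer $p$,*
$$\ell\le C\Big\{\frac np+\beta\,\frac{np\,\delta^2\log q}{q}+\epsilon\Big\}.\tag{3}$$

**Proof.** We use $p=\infty$ for (2) and finite $p$ for (3). The proof has four parts.

*Part 1: stopping.* If $n>q/\delta^2$, the algorithm is left unchanged. If $n\le q/\delta^2$, halt it just before read $i$ when the first $i$ rows of some $Z_\alpha$ violate either of these conditions:

- $\|Z_\alpha\|^2\le5n$;
- $\sup_{w\in\mathcal K}\|Z_\alpha w\|^2\le100\kappa$, required only for early patterns and finite $p$.

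This decision is $\mathcal F_{i-1}$-measurable. By Lemma 3 and Markov's inequality, halting has probability at most $0.03+o(1)$. From now on, all rows and summands after the halt are deleted. Thus, when $n\le q/\delta^2$,
$$\|Z\|^2\le45n,\qquad\|Z'\|^2\le45n,\qquad\|Zw\|^2\le900\kappa\|w\|_*^2\quad(p<\infty).\tag{4}$$
The possible values of $\tau$ are more than $2h$ apart. By Lemma 1, the stopped algorithm therefore identifies $\tau$ with probability at least $0.6$.

*Part 2: simulating the late reads.* Whenever a block receives its $p$th read, announce on which side of $\tau$ it and its two neighbours lie. There are at most $n/p$ announcements, each with at most four possible values. The row $z_i'$ is determined by $\mathcal F_{i-1}$ and the earlier announcements.

We generate $x_i$ as $y_i+y_i'$. Given $\gamma$, $\tau$, the seed and the earlier pairs $(y_r,y_r')$, the two summands will be independent, with
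$$y_i'\sim N(\langle z_i',\gamma\rangle,\tfrac12),\qquad y_i\sim N(\mu_i-\langle z_i',\gamma\rangle,\ \omega_i^2-\tfrac12).$$
This preserves the joint law of $\gamma$, $\tau$ and the reads. We draw $y_i$ with fresh noise. We produce all the $y_i'$ from one initial vector $V_0$ and auxiliary random numbers, as follows.

If $p=\infty$, then $Z'=0$ and we take $V_0=0$. If $p<\infty$ and $n>q/\delta^2$, we take $V_0=\gamma$. In the remaining case, put
$$\Lambda=100n,\qquad V_0=\gamma+\Lambda^{-1/2}\zeta,\qquad\Omega_i=\Lambda I-2\sum_{r\le i}z_r'z_r'^\top,$$
where $\zeta$ is an independent standard normal vector. By (4), each $\Omega_i$ is positive definite.

Suppose that $V_{i-1}$ is $N(\gamma,\Omega_{i-1}^{-1})$ given $\gamma$, $\tau$, the seed and the earlier pairs. For independent $y'\sim N(\langle z_i',\gamma\rangle,1/2)$ and $V\sim N(\gamma,\Omega_i^{-1})$, the statistic $\Omega_{i-1}^{-1}(2y'z_i'+\Omega_iV)$ is sufficient for $\gamma$ and has law $N(\gamma,\Omega_{i-1}^{-1})$. Draw $(y_i',V_i)$ from the conditional law of $(y',V)$ given that this statistic equals $V_{i-1}$. By sufficiency, this step does not use $\gamma$. The pair $(y_i',V_i)$ has the law of $(y',V)$, so the induction continues.

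*Part 3: information about $\tau$.* The output of the algorithm is now a function of the seed, the auxiliary numbers, $V_0$, the announcements and the $y_i$. The first three are jointly independent of $\tau$. Let $\mathcal H_i$ be generated by these three, $\tau$ and $y_1,\dots,y_i$. Fano's inequality and the chain rule give
$$c\ell\le0.6\log J-\log2\le\frac np\log4+\sum_iE\,D\big(\mathcal L(y_i\mid\mathcal H_{i-1})\,\|\,N(0,\tfrac12)\big).$$

Given $(\mathcal H_{i-1},\gamma)$, the variable $y_i$ is normal with mean $u_i=\mu_i-\langle z_i',\gamma\rangle$ and variance $\omega_i^2-1/2$. The derivative of the logarithm of its density relative to $N(0,1/2)$, evaluated at $y_i$, is
$$2u_i+\{2-(\omega_i^2-\tfrac12)^{-1}\}(y_i-u_i).$$
By Lemma 2, these quantities differ from $2\langle z_i,\gamma\rangle$ by errors of total mean square at most $C\epsilon$. For the mixture over $\gamma$, the corresponding derivative is the conditional expectation of this quantity given $\mathcal H_i$.

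Put $\bar\gamma=E(\gamma\mid\mathcal H_n)$. Since $z_i$ is $\mathcal H_{i-1}$-measurable, $E(\langle z_i,\gamma\rangle\mid\mathcal H_i)=E(\langle z_i,\bar\gamma\rangle\mid\mathcal H_i)$. By F3 and Jensen's inequality,
$$\ell\le C\{n/p+E\|Z\bar\gamma\|^2+\epsilon\}.\tag{5}$$
Similarly, the formula for the divergence between two normal laws gives
$$I(\gamma;y_1,\dots,y_n\mid\mathcal H_0)\le\sum_iE\,D\big(N(u_i,\omega_i^2-\tfrac12)\,\|\,N(0,\tfrac12)\big)\le C(E\|Z\gamma\|^2+\epsilon).\tag{6}$$

*Part 4: the posterior mean.* Let $\kappa'=n\delta^2$ if $p=\infty$, and $\kappa'=\kappa$ otherwise. By Jensen's inequality and Lemmas 2 and 3,
$$E\|Z\bar\gamma\|^2\le E\|Z\gamma\|^2\le C\kappa'.\tag{7}$$
We improve this when $n\le q/\delta^2$, so that $n\sigma^2\le C$. Let $\bar\gamma_0=E(\gamma\mid V_0)$. The law of $\gamma$ given $\mathcal H_0$ is its law given $V_0$, and it satisfies F2 with parameter $\sigma$. By F2 and (6),
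$$E\|\bar\gamma-\bar\gamma_0\|^2\le C\sigma^2(\kappa'+\epsilon).$$
Together with (4), this gives
$$E\|Z\bar\gamma\|^2\le2E\|Z\bar\gamma_0\|^2+Cn\sigma^2\kappa'+C\epsilon.\tag{8}$$
For $p=\infty$ we have $\bar\gamma_0=0$ by symmetry, and (2) follows from (5), (7) and (8).

For finite $p$, the map $v\mapsto E(\gamma\mid V_0=v)$ has Jacobian $\Lambda\operatorname{Cov}(\gamma\mid V_0=v)$, whose norm is at most $\Lambda\sigma^2$. For $\theta\in\mathcal E$, the centered variable $\langle\theta,\bar\gamma_0\rangle$ is therefore a Lipschitz function of $(\gamma/\sigma,\zeta)$. Its squared Lipschitz constant is at most $\Lambda^2\sigma^4(\sigma^2+\Lambda^{-1})\le Cn\sigma^4$. Applying F2 and taking a maximum over the at most $9q$ vectors $\theta$, we get
$$E\|\bar\gamma_0\|_*^2\le Cn\sigma^2\log q .$$
Combining this with (4), (7) and (8) gives $E\|Z\bar\gamma\|^2\le C(\beta\kappa+\epsilon)$. The same bound holds for $n>q/\delta^2$ by (7), because then $\beta=1$. Since $\beta q\delta^2\log^2q\le\epsilon$, inequality (3) follows from (5). ∎

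### Lemmas for the upper bound

With probability at least $0.99$, no zone contains a change point. In Lemmas 5 and 6 we fix an offset with this property. In the *ideal run* of the algorithm, the $i$th probe reads an independent copy $X^{(i)}$ of the series, built from innovations $\xi^{(i)}$.

**Lemma 5.** *If $B$ is large enough, the ideal run succeeds with probability at least $0.9$.*

**Proof.** A probe is unbiased for the autocovariance vector of its segment. For fixed $w$, the variable $\langle w,\hat\gamma\rangle$ is a quadratic form in the series whose matrix has squared Frobenius norm $\|w\|^2/v$. By A2 the filter is a bounded operator on $\ell^2$. As a form in the innovations, its squared Frobenius norm is thus at most $C\|w\|^2/v$. By A1,
$$\operatorname{Var}\langle w,\hat\gamma\rangle\le C\|w\|^2/v.\tag{9}$$

Consider consecutive reference zones with autocovariance vectors $\gamma^-$ and $\gamma^+$. Put $\Delta=\gamma^+-\gamma^-$ and $R=\max(\|\Delta\|,\delta_0)$. Either $\Delta=0$, or there is one change between the zones and $\|\Delta\|=R$. For the vector $w=\hat\gamma^+-\hat\gamma^-$, (9) gives
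$$\operatorname{Var}\langle w,\Delta\rangle\le\frac{CR^2}{v_0}\le\frac{CR^4}{B},\qquad\frac{E\|w\|^2}{v_1}\le\frac{R^2+Cm_1/v_0}{v_1}\le\frac{CR^4}{B}.$$
By the Markov and Chebyshev inequalities, the following hold together with probability tending to one as $B\to\infty$:

- $|\langle w,\Delta\rangle-\|\Delta\|^2|\le R^2/20$;
- $|\langle w,\tilde\gamma^\pm-\gamma^\pm\rangle|\le R^2/20$;
- $\|w\|^2/(v_1R^4)$ is so small that, given the past, each search probe has error at most $R^2/20$ in $\langle w,\hat\gamma\rangle$ with probability at least $29/30$.

On this event the counting decision is correct. If there is a change, each label is correct with conditional probability at least $29/30$.

When all labels in a step are correct, the walk moves one edge along the unique path leading down the chain of the correct gap. This has conditional probability at least $0.9$, and any other step loses at most one edge. The tree has depth at most $C\ell$ before the chains begin. By Azuma's inequality, the walk ends in the correct chain with probability at least $1-e^{-cB\ell}$ for large $B$. The error is then at most $h$. A union bound over the boundedly many pairs of reference zones completes the proof. ∎

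**Lemma 6.** *Suppose that the algorithm makes at most $C\Psi$ reads and that $h\ge S^4\Psi^{40}$. Then the actual and ideal runs can be coupled so that all their decisions agree with probability at least $1-C/\Psi$.*

**Proof.** Note that $m_1\le C\Psi$, because $\Psi\ge\sqrt m/\delta^2\ge m$. In the ideal run, probe $i$ spans an interval $W_i$ of length at most $C\Psi$. Given the past, its position is uniform on at least $ch$ values.

Let $a$ be the filter in force on $W_i$, and put $\eta=\Psi^{-16}/S$. The set $A=\{j:|a_j|>\eta\}$ has at most $S/\eta$ elements. The remaining coefficients form a filter $a'$ with $\|a'\|^2\le S\eta$. Put $E_i=W_i-A$ and $E_{<i}=\bigcup_{r<i}E_r$. The sizes of the sets $E_i$ sum to at most $Q=CS^2\Psi^{18}$. Since the positions are uniform, these sets are pairwise disjoint except with probability $CQ^2/h\le C\Psi^{-4}$.

Define $\xi_t=\xi_t^{(i)}$ for $t\in E_i\setminus E_{<i}$, and fill all other coordinates with fresh independent innovations. Backward induction on $i$ shows that, given the seed and $\xi^{(1)},\dots,\xi^{(i-1)}$, the coordinates of $\xi$ outside $E_{<i}$ are i.i.d. In particular, $\xi$ is an i.i.d. sequence independent of the seed. We use it for the actual series $X$.

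If the sets $E_i$ are disjoint, then at a site $t$ of probe $i$,
$$X_t-X_t^{(i)}=(a'*\xi)_t-(a'*\xi^{(i)})_t .$$
The second term has mean square at most $S\eta$. So does the part of the first term coming from coordinates outside $E_{<i}$. For the remaining part, average over the position of the probe and use Young's inequality. Its mean square is at most
$$\frac{CS^2}{h}\,E\sum_{t'\in E_{<i}}\xi_{t'}^2\le \frac{CS^2Q}{h}.$$
The right side of the identity therefore has mean square at most $C\Psi^{-16}$.

By Markov's inequality, except with probability $C/\Psi$, every value read in the ideal run has absolute value at most $\Psi$ and differs from the value of $X$ at the same site by at most $\Psi^{-7}$. Substituting $X$ then changes each decision statistic by at most $Cm_1\Psi^3\Psi^{-7}\le C\Psi^{-3}$.

Each threshold is independent of the corresponding ideal statistic and is uniform on an interval of length at least $c/\Psi$. It falls within $C\Psi^{-3}$ of that statistic with probability at most $C\Psi^{-2}$, and there are at most $C\Psi$ decisions. Outside these events, induction on the decisions shows that the two runs agree. ∎

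### Proof of Theorem 1

Suppose that a budget $n=\lfloor c\Psi_-\rfloor$ suffices, where $c\le1$. Since $s>1/4$, the quantity $m\delta^4$ is a positive power of $\delta$. Hence, for small $\delta$, we have $n\ge \lfloor c\sqrt m/\delta^2\rfloor\ge q\log^3q$. Also,
$$\epsilon/\ell\le\{\delta^2+2(m\delta^4)^{1/2}+(m\delta^4)^{2/3}\}\log^3q=o(1).$$
Thus Lemma 4 applies, and its term $\epsilon$ can be absorbed on the left.

Inequality (2) gives
$$\ell/\delta^2\le Cn\qquad\text{and}\qquad\sqrt{m\ell}/\delta^2\le Cn .$$
In (3), take $p=\lceil\{q/(\beta\delta^2\log q)\}^{1/2}\rceil$. This gives $\ell\le Cn\delta\,(\beta q^{-1}\log q)^{1/2}$. Using first $\beta\le1$ and then $\beta\le n\delta^2q^{-1}\log q$, we obtain
$$\frac{\ell}{\delta}\Big(\frac{m}{\log m}\Big)^{1/2}\le Cn\qquad\text{and}\qquad\Big(\frac{m\ell}{\delta^2\log m}\Big)^{2/3}\le Cn .$$
So $\Psi_-\le Cn$ with $C$ independent of $c$. This is a contradiction for small $c$. ∎

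### Proof of Theorem 2

There are boundedly many training probes. Each costs at most $C(\Psi+\sqrt{m\Psi})\le C\Psi$ reads, because $m\le\Psi$. There are at most $C\ell$ search probes, and their total cost is at most
$$C\ell(v_1+\sqrt{mv_1})\le C\Big(\frac{\ell}{\delta^2}+\frac{m\ell}{\delta^4\Psi}+\frac{\ell\sqrt m}{\delta}+\frac{m\ell}{\delta^2\sqrt\Psi}\Big)\le C\Psi .$$
The last step uses $\Psi^2\ge m\ell/\delta^4$ and $\Psi^{3/2}\ge m\ell/\delta^2$. By Lemmas 5 and 6, the probability of success is at least $0.89-C/\Psi$, which exceeds $2/3$ for small $\delta$.

If $s\ge1/2$ and $B$ is large, then $v_1\ge m_1$, so every probe reads consecutive observations. The fast Fourier transform computes a probe of multiplicity $v$ in $O(v\log v)$ operations. Summing over the probes gives $O(\Psi\log\Psi)$. ∎
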